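# Double Q-learning Can Overfit Its Replay Buffers

Claude

*Autonomous unpublished manuscript*

## Abstract

Double Q-learning trains two Q-tables on disjoint sets of samples. Its known finite-time guarantees use each sample once, and the number of samples they need per state-action pair is logarithmic in the size of the state space. This paper studies what happens when each table stores its $n$ samples per pair and replays them. We show that the logarithmic dependence becomes linear. For every discount factor $\gamma\ge0.9$ and all large $n$, we construct an MDP with $\tilde O(n+H)$ states, where $H=1/(1-\gamma)$, on which the algorithm memorizes part of one buffer. Starting from all-zero tables, with a small constant learning rate, it reaches an $\Omega(H)$-suboptimal policy in polynomial time. One pass over the same data is accurate for large $n$, and so is replay from a shared buffer. We also determine, up to logarithms, the buffer size needed for $\epsilon$-accuracy from every initialization. With $S$ states it is $\tilde\Theta(H^5/\epsilon^2+SH^3)$, compared with $\tilde\Theta(H^3/\epsilon^2)$ for a shared buffer.

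## 1 Introduction

Double Q-learning (Hasselt, 2010) selects a greedy action with one Q-table and evaluates it with another. Each sample is given to only one of the tables. The purpose of this partition is the same as in cross-validation: the noise that makes an action look best should not also determine its estimated value.

Xiong et al. (2020) and Zhao et al. (2021) established finite-time guarantees for this algorithm. The latter showed that $\tilde O(H^7\ln D/\epsilon^2)$ samples per state-action pair suffice, where $D$ is the number of pairs. The logarithmic dependence on $D$ is a central feature of tabular reinforcement learning (Kearns and Singh, 1999). It means that values can be learned long before transition probabilities can.

These guarantees assume a fresh sample at every update, whereas implementations usually replay stored experience (Lin, 1992). If both tables replay a common buffer, both approach the solution found by Q-learning on that buffer, including its overestimation. To keep the partition, each table needs its own buffer. This raises the following question.

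*Does double Q-learning keep its statistical guarantees when each table replays its own samples? If not, how many samples does it need?*

We show that it does not keep them, and we answer the second question up to logarithmic factors.

Table 1: Samples per state-action pair for $\epsilon$-accuracy. Logarithmic factors are omitted.

| Algorithm | Use of data | Samples | Reference |
|---|---|---|---|
| Q-learning | one pass | $\Theta(H^4/\epsilon^2)$ | Li et al. (2024) |
| Double Q-learning | one pass | $O(H^7/\epsilon^2)$ | Zhao et al. (2021) |
| Either | shared buffer | $\Theta(H^3/\epsilon^2)$ | via Azar et al. (2013) |
| Double Q-learning, all-zero start | two buffers | $\Omega(H^5/\epsilon^2+S)$ | **This work** |
| Double Q-learning, worst start | two buffers | $\Theta(H^5/\epsilon^2+SH^3)$ | **This work** |

### 1.1 Our contributions

Our main result (Theorem 3) is an exponential separation in the dependence on the state space. For fixed $\gamma\ge 0.9$ and $\epsilon$, about $\ln S$ samples per pair suffice if each is used once. If the two buffers are replayed at length, order $S/\ln^2S$ samples per pair can still produce an error of order $H$. This happens with exact tables, uniform coverage, independent samples and the usual initialization.

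We also give a finite-time bound for the two-buffer algorithm (Theorem 1), valid once $n$ exceeds $SH^3$ by a logarithmic factor. Theorem 2 shows that this threshold and the statistical error $\sqrt{H^5/n}$ are both tight for guarantees that hold from every initialization.

Technically, the difference between the tables no longer contracts by itself, because the tables see different empirical kernels. For the upper bound, we add two quadratic terms to this difference and obtain a potential that does contract. For the main lower bound, we show that a small disagreement between the tables lets a single state act as a NOR gate. A circuit of such gates reads a buffer and uses its contents to enlarge the disagreement.

### 1.2 Related work

**Theory of double Q-learning:** Hasselt (2010) proved convergence by first bounding the difference between the tables. Xiong et al. (2020) and Zhao et al. (2021) made this quantitative with two nested stochastic approximation (SA) recursions, and we follow their decomposition. Weng et al. (2020) computed the asymptotic mean-squared error, and Na and Lee (2024) analyzed a simultaneous variant. Ren et al. (2021) is the closest negative result. They showed that adding approximation noise to the updates can create suboptimal fixed points. In our setting the only inaccuracy comes from sampling, and the question is how many samples remove its effect.

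**Replay and partitioned data:** Replay from a shared buffer solves the empirical MDP, whose optimal Q-function is minimax optimal (Azar et al., 2013). Nagarajan et al. (2025) identify the partition of the data as a defining feature of double Q-learning and test separate buffers on Atari games. They report lower value estimates and, with two separate networks, substantially worse performance. We are not aware of an earlier sample complexity analysis of this setting. Our upper bound borrows the total variance idea of Azar et al. (2013) and the coordinatewise Bernstein estimate used by Azar et al. (2017).

**Overfitting and circuit constructions:** In stochastic convex optimization, one-pass SGD has dimension-free guarantees while empirical minimizers can overfit (Shalev-Shwartz et al., 2009; Feldman, 2016). Gradient descent itself can also overfit (Amir et al., 2021; Livni, 2024; Schliserman et al., 2025). We take from this literature the idea of making the iterates record the sample. Logic has previously been embedded in switching differential equations (Glass and Kauffman, 1973) and in policy iteration (Fearnley and Savani, 2015).

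## 2 Preliminaries on Double Q-learning with Replay

Consider an MDP with $S$ states, finite state-dependent action sets, and $D$ state-action pairs $x=(s,a)$. Rewards are random, lie in $[-1,1]$ and have mean $r(x)$. The transition kernel is $P$, the discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The optimal values satisfy $Q^*=r+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$. All norms are supremum norms. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Buffers:** For each table $i\in\{A,B\}$ and each pair $x$, buffer $i$ holds $n$ samples $(R,s')$ of the reward and next state at $x$. All samples are independent. We write $\hat r^i$ and $\hat P^i$ for the empirical mean reward and kernel.

**Algorithm:** Let $a^*$ and $b^*$ maximize $Q_t^A(s,\cdot)$ and $Q_t^B(s,\cdot)$, with ties broken by any rule based on the past. Define

$$V_t^A(s)=Q_t^B(s,a^*),\qquad V_t^B(s)=Q_t^A(s,b^*).$$

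At iteration $t\ge0$, a fair coin selects a table $i$. For every $x$, the algorithm draws $(R,s')$ uniformly from buffer $i$ at $x$ and sets

$$Q_{t+1}^i(x)=(1-\alpha)Q_t^i(x)+\alpha\big(R+\gamma V_t^i(s')\big),\tag{1}$$

where $\alpha\in(0,1)$ is constant. The other table is unchanged. This is the synchronous algorithm of Zhao et al. (2021) with replayed samples. The initial entries lie in $[-H,H]$, and hence so do all later entries. We measure accuracy by $\mathrm{err}_t=\max_i\|Q_t^i-Q^*\|$.

The mean target of table $i$ is $F_t^i=\hat r^i+\gamma\hat P^iV_t^i$. The algorithm therefore seeks a solution of the *cross-fitted Bellman equations*

$$Q^A=\hat r^A+\gamma\hat P^AV^A,\qquad Q^B=\hat r^B+\gamma\hat P^BV^B.\tag{2}$$

## 3 Sample Complexity with Two Buffers

### 3.1 Characterization of the Error Dynamics

The coin and the replay draws enter our proofs only through the following lemma, proved in Appendix A. Fix $T\ge3$ and $\delta\in(0,1)$, and put

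$$\rho=1-\alpha/2,\qquad \eta=12H\sqrt{\alpha\ln(8DT/\delta)}.$$

**Lemma 1.** *Given the buffers and initial tables, with probability at least $1-\delta/2$, for both $i$ and all $0\le u\le t\le T$,*

$$\Big\|Q_t^i-\rho^{t-u}Q_u^i-\sum_{k=u}^{t-1}(1-\rho)\rho^{t-1-k}F_k^i\Big\|\le\eta.\tag{3}$$

**Outer SA:** With $\varepsilon^i=\hat r^i-r+\gamma(\hat P^i-P)V^*$, the error of table $i$ is driven by

$$F_t^i-Q^*=\varepsilon^i+\gamma\hat P^i(V_t^i-V^*).\tag{4}$$

**Inner SA:** Let $\nu_t=Q_t^A-Q_t^B$, $\Delta_t=V_t^A-V_t^B$ and $v_t=\frac12(V_t^A+V_t^B)-V^*$. The difference $\nu_t$ is driven by

$$F_t^A-F_t^B=\varepsilon^A-\varepsilon^B+\frac\gamma2(\hat P^A+\hat P^B)\Delta_t+\gamma(\hat P^A-\hat P^B)v_t.\tag{5}$$

The last term is absent with fresh samples or a shared buffer. It feeds the outer error back into the inner recursion, and it can be large when $v_t$ depends on the buffers.

### 3.2 Finite-time Analysis

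**Theorem 1.** *Let $\iota=\ln(24D^2/\delta)$ and $n\ge CSH^3\iota$. For any initial tables, which may depend on the buffers, with probability at least $1-\delta$,*

$$\mathrm{err}_t\le C\sqrt{\frac{H^5\iota}{n}}+CH^3\sqrt{\alpha\ln\frac{8DT}{\delta}}\qquad\text{for all }\ \frac{CH\ln^2n}{\alpha}\le t\le T.$$

The second term has the form found by Zhao et al. (2021) and is controlled by the learning rate. The first term and the condition on $n$ come from the buffers.

Our lower bounds concern learning rates small enough to make the replay noise negligible:

$$\alpha\ln T\le(nH)^{-C}.\tag{6}$$

The MDPs in these bounds depend on $n$ and $\gamma$, but not on $\alpha$ or $T$.

**Theorem 2.** *Let $H\ge C$ and $n\ge H^3$, and assume (6).*

*(a) There is an MDP with at most $CH$ states and two actions per state such that, for any initial tables, with probability at least $0.9$,*

$$\mathrm{err}_t\ge c\sqrt{H^5/n}\qquad\text{for all }\ CH\ln n/\alpha\le t\le T.$$

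*(b) There is an MDP with at most $Cn/H^3$ states and two actions per state such that, with probability at least $0.95$, equations (2) have a solution at distance at least $\gamma$ from $Q^*$. If the algorithm starts within $1/(10H)$ of that solution, then $\mathrm{err}_t\ge1/2$ for all $t\le T$ with probability at least $0.99$.*

Say that $n$ *suffices* for an MDP if, for every initialization and all small enough $\alpha$, we have $\mathrm{err}_T\le\epsilon$ with probability at least $1/2$ at $T=\lceil\alpha^{-2}\rceil$. The initialization may depend on the buffers.

**Corollary 1.** *Let $H\ge C$, $S\ge CH$ and $\epsilon<1/2$. The buffer size above which $n$ suffices for all MDPs with $S$ states and at most $D\ge2S$ pairs is*

$$\tilde\Theta\left(\frac{H^5}{\epsilon^2}+SH^3\right).$$

*Proof.* Theorem 1 gives the upper bound. After padding with isolated states, Theorem 2(a) excludes $H^3\le n<c^2H^5/\epsilon^2$, and Theorem 2(b) excludes $H^3\le n\le SH^3/C$. ∎

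**Comparison with existing results:** The minimax rate is $\tilde\Theta(H^3/\epsilon^2)$ (Azar et al., 2013). Splitting the buffer multiplies it by $H^2$ and adds the term $SH^3$. This additional term is more than enough to learn every row of $P$ in total variation distance.

### 3.3 Proof Sketch of Theorem 1

Suppose the current error is at most $E$. A concentration bound that is uniform over all functions controls the last term of (5) by about $\sqrt{S/n}$ times the standard deviation of $v_t$. We add a shifted square of the learning error to $|\nu_t|$, so that the variances telescope. A second square handles $\varepsilon^A-\varepsilon^B$. Up to logarithms and replay noise, this gives

$$\|\nu_t\|\lesssim E\sqrt{SH/n}+\sqrt{H^3/n}.$$

The outer SA multiplies this bound by $H$. When $n\gg SH^3$, the error therefore halves repeatedly until it reaches $\sqrt{H^5/n}$. Appendix B contains the proof, and Appendices C and D prove Theorem 2.

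## 4 Overfitting from All-Zero Tables

### 4.1 Finite-time Analysis

The bad solution in Theorem 2(b) depends on the buffers, so one might expect that the algorithm never finds such a solution unaided. The next theorem shows that it can overfit from the usual initialization.

**Theorem 3.** *Let $\gamma\ge0.9$ and $n\ge C$, and assume (6). There is an MDP with at most $C(n\ln^2(nH)+H)$ states and four actions per state with the following property. Run (1) from $Q_0^A=Q_0^B=0$. With probability at least $0.9$, there is a state at which, for all*

$$C(n+H)\ln^2(nH)/\alpha\le t\le T,$$

*both tables underestimate the optimal action by at least $H/20$, and both select an action that is suboptimal by at least $H/40$.*

Condition (6) permits a learning rate that is an inverse polynomial in $nH$. The failure then begins after polynomially many iterations and lasts for exponentially many.

**Comparison with existing results:** Fix $\gamma$ and $\epsilon$, and let $n$ grow. In this MDP, $\ln D=O(\ln n)$. Reading each buffer once, with the learning rate of Zhao et al. (2021), is therefore $\epsilon$-accurate after $O(\ln n)$ samples per pair. Merging the buffers and replaying them gives error $\tilde O(n^{-1/2})$. Replaying them separately gives error at least $H/20$.

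### 4.2 Proof Idea of Theorem 3

Suppose that table $B$ is constant in time at a state. Then $V^A(s)=Q^B(s,\arg\max_aQ^A(s,a))$ returns one of several constants, according to which entry of table $A$ is largest. Raising an entry of table $A$ can lower this output. The state then acts as a NOR gate. The required disagreement between the tables is supplied by one rare reward that appears in only one buffer.

We attach a circuit of these gates to a state with $20n$ equally likely successors. The circuit lowers the value of each successor in turn, and records whether the state's entry in table $B$ responds. This reveals which successors occur in buffer $B$. The circuit then permanently lowers all the other successors. Most samples in buffer $A$ now lead to lowered values and no sample in buffer $B$ does, so the tables disagree by more than before.

Each such stage multiplies the disagreement by $4/3$. After $O(\ln n)$ stages it has grown from $1/n$ to $1$. A chain of order $H$ decisions converts it into a loss of order $H$. Appendix E contains the proof.

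## 5 Discussion and Conclusion

Partitioning the data and replaying it are each compatible with a logarithmic dependence on the state space. Combining them makes the worst-case dependence linear. Sharing the buffer, or using each sample once, restores the logarithm.

Our lower bounds use specially designed MDPs and a very large number of replays. They do not show that the same mechanism operates in common benchmarks. From all-zero tables we prove the linear dependence on $S$, but the accompanying factor $H^3$ is proved only for initializations that depend on the buffers. It also remains open how many replays are safe when $n\ll S$.

# Supplementary Materials

Throughout, statements about all later times refer to times up to $T$.

## A Proof of Lemma 1 and Two Elementary Lemmas

**Proof of Lemma 1:** Entrywise, $Q_{t+1}^i=\rho Q_t^i+(1-\rho)F_t^i+\mu_t$, where $\mu_t$ is a martingale difference with $|\mu_t|\le3\alpha H$. Let $W_t=\sum_{k<t}\rho^{t-1-k}\mu_k$. The squared bounds on its terms sum to at most $9\alpha^2H^2/(1-\rho^2)\le18\alpha H^2$. The Azuma–Hoeffding inequality gives

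$$\mathbb P(|W_t|>\eta/2)\le2\exp\left(-\frac{\eta^2}{144\alpha H^2}\right)=\frac{\delta}{4DT}.$$

Take a union bound over tables, pairs and times. The expression inside the norm in (3) equals $W_t-\rho^{t-u}W_u$. ∎

**Lemma 2.** *Let $\lambda\in[0,1)$ and $y_u,b\ge0$. Suppose that for all $t\ge u$,*

$$y_t\le\rho^{t-u}y_u+\lambda\sum_{k=u}^{t-1}(1-\rho)\rho^{t-1-k}y_k+b.$$

*Then $y_t\le(1-\alpha(1-\lambda)/2)^{t-u}y_u+b/(1-\lambda)$.*

*Proof.* The first term of the claimed bound solves the recursion with equality and $b=0$. The constant $z=b/(1-\lambda)$ satisfies $\lambda z+b=z$. The claim follows by induction, since the weights sum to at most one. ∎

**Lemma 3.** *For each state $s$ there is an action $a$ such that*

$$|\Delta_t(s)|\le|\nu_t(s,a)|\quad\text{and}\quad V_t^A(s)+V_t^B(s)\le Q_t^A(s,a)+Q_t^B(s,a).$$

*Proof.* Omit $s$ and $t$. We have $Q^A(b^*)\le Q^A(a^*)$ and $Q^B(a^*)\le Q^B(b^*)$. These imply the second inequality for both $a=a^*$ and $a=b^*$. They also give $-\nu(a^*)\le\Delta\le-\nu(b^*)$, so the first inequality holds for one of the two. ∎

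The first inequality of Lemma 3 is the observation behind the convergence proof of Hasselt (2010).

## B Proof of Theorem 1

Put $\sigma_0=\sqrt{\iota/n}$ and $\sigma_1=\sqrt{S\iota/n}$. We choose the constant in the assumption on $n$ last, so that $\sigma_1H^{3/2}$ is smaller than any required universal constant. Variances and standard deviations are taken under $P(\cdot\mid x)$, and we suppress $x$.

**Step I: Concentration of the buffers.** Apply Hoeffding's inequality to the rewards, and Bernstein's inequality to $V^*$ and to each transition probability. With probability at least $1-\delta/2$, for all $i,x,s'$,

$$|\varepsilon^i|\le C\sigma_0\big(\mathrm{sd}(V^*)+1\big)\le CH\sigma_0,\qquad|\hat P^i(s')-P(s')|\le\sqrt{\frac{2\iota P(s')}{n}}+\frac\iota n.\tag{7}$$

Here we used $H\sigma_0\le1$. Centering $f$ and applying the Cauchy–Schwarz inequality gives, simultaneously for all functions $f$ on the states,

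$$|(\hat P^i-P)f|\le2\sigma_1\,\mathrm{sd}(f)+2\sigma_1^2\|f\|\le4\sigma_1\|f\|.\tag{8}$$

From now on we assume (3), (7) and (8).

**Step II: Constructing the potential.** Suppose that $\mathrm{err}_t\le E$ for all $t\ge t_0$, where $E\ge H^2\sigma_0$. Since $|V_t^i(s)-\max_aQ_t^i(s,a)|\le\|\nu_t\|$, we have

$$\|V_t^i-V^*\|\le\mathrm{err}_t+\|\nu_t\|\le3E.\tag{9}$$

Define

$$\kappa_1=\frac{\sigma_1\sqrt H}{E},\qquad\kappa_0=\frac{\sigma_0}{\sqrt H},\qquad\Gamma=\kappa_1E^2+\kappa_0H^2,$$

and the convex function

$$\Psi_x(q,q')=|q-q'|+\kappa_1\Big(\frac{q+q'}2-Q^*(x)+3E\Big)^2+\kappa_0\big(H-Q^*(x)\big)^2.$$

Let $\Phi_t=\max_x\Psi_x(Q_t^A(x),Q_t^B(x))$. For every state $s$,

$$|\Delta_t(s)|+\kappa_1(v_t(s)+3E)^2+\kappa_0(H-V^*(s))^2\le\Phi_t.\tag{10}$$

To see this, take the action $a$ from Lemma 3. Because $V^*(s)\ge Q^*(s,a)$, each quantity squared in (10) is at most its counterpart in $\Psi_{(s,a)}$. Both quantities are nonnegative, the first by (9).

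**Step III: Contraction of the potential.** In (5), use (7) for the first two terms and (8) for the others. Since $\|\Delta_t\|\le\Phi_t$, this yields

$$|F_t^A-F_t^B|\le\gamma P|\Delta_t|+C\sigma_1\Phi_t+C\big(\sigma_1\mathrm{sd}(v_t)+\sigma_0\mathrm{sd}(V^*)+\sigma_0+\sigma_1^2E\big).$$

Each of $\sigma_1^2/\kappa_1$, $\sigma_0^2/\kappa_0$, $\sigma_0$ and $\sigma_1^2E$ is at most $\Gamma/H$. The inequality of arithmetic and geometric means therefore gives

$$|F_t^A-F_t^B|\le\gamma P|\Delta_t|+C\sigma_1\Phi_t+\kappa_1\mathrm{Var}(v_t)+\kappa_0\mathrm{Var}(V^*)+C\Gamma/H.\tag{11}$$

By (4), (7) and (8), the quantity $\frac12(F_t^A+F_t^B)-Q^*$ differs from $Pv_t$ by at most $C(H\sigma_0+\sigma_1E+E/H)\le CE/H$. Also, $|Q^*-PV^*|\le2$. Hence the quadratic terms of $\Psi_x(F_t^A,F_t^B)$ sum to at most

$$\kappa_1(Pv_t+3E)^2+\kappa_0(H-PV^*)^2+C\Gamma/H.$$

Add this to (11) and use $(Pf)^2+\mathrm{Var}(f)=Pf^2$. We obtain

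$$\Psi_x(F_t^A,F_t^B)\le\gamma P|\Delta_t|+P\big[\kappa_1(v_t+3E)^2+\kappa_0(H-V^*)^2\big]+C\sigma_1\Phi_t+C\Gamma/H.$$

The bracket is at most $36\Gamma$, so multiplying it by $\gamma$ changes it by at most $36\Gamma/H$. By (10) and $C\sigma_1\le1/(2H)$,

$$\Psi_x(F_t^A,F_t^B)\le\Big(1-\frac1{2H}\Big)\Phi_t+\frac{C\Gamma}{H}.\tag{12}$$

**Step IV: Bounding the inner SA.** For $t\ge t_0$, all entries of $Q_t^i$ and $F_t^i$ are within $CE$ of $Q^*$. On this region, $\Psi_x$ has Lipschitz constant at most $2+C\kappa_1E\le3$. By convexity, (3) and (12), Lemma 2 applies to $\Phi_t$ with $\lambda=1-1/(2H)$ and $b=C\Gamma/H+3\eta$. Since $\Phi_{t_0}\le2E+16\Gamma$,

$$\|\nu_t\|\le\Phi_t\le\frac{E}{16H}+C\Gamma+6H\eta\qquad\text{for }t\ge t_1:=t_0+\Big\lceil\frac{CH\ln(2H)}\alpha\Big\rceil.$$

**Step V: Bounding the outer SA.** By (4), (7) and (9),

$$\|F_t^i-Q^*\|\le\gamma\,\mathrm{err}_t+\|\nu_t\|+CH\sigma_0.$$

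Apply (3) and Lemma 2 from time $t_1$, with $\lambda=\gamma$. For $t\ge t_1+CH/\alpha$,

$$\mathrm{err}_t\le\frac E8+C\sigma_1H^{3/2}E+C\sigma_0H^{5/2}+7H^2\eta.$$

This is at most $E/2$ whenever $E\ge E_*:=C(\sigma_0H^{5/2}+H^2\eta)$ with a large enough constant. Starting from $E=2H$, we reach $E_*$ after $O(\ln n)$ halvings. Each takes $O(H\ln(2H)/\alpha)$ iterations, and $n\ge 2H$. ∎

## C Tools for the Lower Bounds

In the remaining appendices $\gamma\ge0.9$. We work on the event (3) with $\delta=0.02$, which has probability at least $0.99$. Put

$$\xi=(nH)^{-4},\qquad\Lambda=\ln(4H^2/\xi),\qquad\tau=\min\{t:\rho^t\le e^{-\Lambda}\}.$$

We call $\tau$ iterations a *tick*, and note that $\Lambda/\alpha\le\tau\le3\Lambda/\alpha$. All our MDPs have size polynomial in $nH$. Thus (6) makes $\eta$ smaller than any prescribed inverse polynomial in $nH$. In particular, $\eta\le\xi/(2H)$.

**Lemma 4.** *Suppose that $V_k^i\le f+\xi$ on the support of $\hat P^i(\cdot\mid x)$ for all $k\in[t-\tau,t)$. Then*

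$$Q_t^i(x)\le(\hat r^i+\gamma\hat P^if)(x)+\xi.$$

*The conclusion also holds if it holds at time zero and the hypothesis holds for all $k<t$. The corresponding lower bounds hold as well.*

*Proof.* By (3), $Q_t^i(x)\le\max_kF_k^i(x)+2H\rho^\tau+\eta$. The total excess is at most $\gamma\xi+\xi/H=\xi$. For the second statement, use (3) with $u=0$. ∎

**Convention.** In the rest of this appendix and in Appendices D(a) and E, equalities and inequalities for the iterates are meant up to an additive $\xi$, unless called exact. By Lemma 4, this error does not accumulate, and a bound passes from successors to an entry in one tick. A greedy action is determined whenever the comparison has margin greater than $2\xi$.

Call a state $e$ a *source of strength $p$* during a time interval if $V^A(e)\ge0$ and $V^B(e)\le-p$ throughout that interval. Note that at a state with one action, $(V^A,V^B)=(Q^B,Q^A)$.

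**Lemma 5.** *Let $100\xi\le p\le1$. Suppose that $V^*(e)\ge0$ and that $e$ is a source of strength $p$ from time $t_0$ on. One can add $O(H)$ deterministic states, with at most two actions each, including a pair $x_0$ with $Q^*(x_0)\ge0$ and, exactly,*

$$Q_t^A(x_0)\le-pH/20\qquad\text{for }t\ge t_0+2H\tau.$$

*If also $V^A(e)=0$, the same bound holds for $Q_t^B(x_0)$.*

*Proof.* Let $k=\lfloor H/2\rfloor$ and $g_0=e$. Add the following states.

- For $1\le j\le2k$, state $g_j$ has one action, with reward $-p/8$, leading to $g_{j-1}$.
- State $f_0$ has one action, with reward zero, leading to $e$.
- For $1\le j\le k$, state $f_j$ has two actions with reward zero. *Continue* leads to $f_{j-1}$ and *exit* leads to $g_{2j}$.
- A state $s_0$ has an action $x_0$, with reward zero, leading to $f_k$.

Always continuing shows that $Q^*(x_0)\ge0$. Put $c_j=pH(1-\gamma^{2j})/8$. After $2k$ ticks,

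$$V^A(g_{2j})\ge-c_j,\qquad V^B(g_{2j})\le-c_j-\gamma^{2j}p.$$

We claim that $V^A(f_j)\le-\gamma(c_j+\gamma^{2j}p)$ after $j$ further ticks. This holds for $j=0$. If it holds for some $j<k$, then in table $A$ at $f_{j+1}$, exit exceeds continue by at least

$$\gamma\big(\gamma c_j+\gamma^{2j+1}p-c_{j+1}\big)\ge\gamma p(e^{-1}-1/4)\ge p/10.$$

Here we used $c_{j+1}\le\gamma^2c_j+p/4$ and $\gamma^{H-1}\ge e^{-1}$. Thus table $A$ selects exit, and $V^A(f_{j+1})$ is the value of exit in table $B$. This proves the claim.

It follows that $Q^A(x_0)\le-\gamma^2c_k\le-0.055pH$, because $2k\ge0.8H$. The slack absorbs $\xi$. If $V^A(e)=0$, then also $V^B(f_k)\le\max_aQ^A(f_k,a)=-\gamma c_k$, which gives the bound for table $B$. ∎

## D Proof of Theorem 2

Put $N=n/H$, so that $N\ge H^2$. We use the following fact twice. If $U$ is a sum of independent symmetric variables in $\{0,\pm1\}$ with total variance $\sigma^2\ge1$, then $\mathbb EU^4\le4\sigma^4$. Hölder's inequality and the Paley–Zygmund inequality then give

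$$\mathbb E|U|\ge\sigma/2,\qquad\mathbb P(|U|\ge\sigma/2)\ge9/64.\tag{13}$$

**Part (a).** State $e$ has one action, with reward zero. It leads to $e'$ with probability $1-1/H$. Otherwise it leads to one of two equally likely absorbing states, with rewards $+1$ and $-1$ per step. State $e'$ returns to $e$ with reward zero. Thus $V^*(e)=0$.

On these four states, the right side of (2) is an affine $\gamma$-contraction. By (3) and Lemma 2, the iterates are within $\xi$ of its fixed point after $CH\ln n/\alpha$ iterations. Let $N_\pm^i$ count the two kinds of absorption in buffer $i$ at $e$. At the fixed point,

$$Q^i(e)=\frac{\gamma H(N_+^i-N_-^i)}{n(1-\gamma^2)+\gamma^2(N_+^i+N_-^i)}.$$

These two variables are symmetric and independent. By Chebyshev's inequality, the denominator exceeds $4N$ with probability at most $1/N\le0.01$. By (13), with probability at least $1/32$,

$$Q^B(e)\ge0\quad\text{and}\quad Q^A(e)\le-p,\qquad p:=\tfrac1{10}\sqrt{H^3/n}.$$

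On this event $e$ is a source of strength $p$, and Lemma 5 gives error at least $pH/20$. Taking 100 disjoint copies of the MDP raises the probability over the buffers above $0.95$.

**Part (b), Step I: The MDP.** Let $m=\lceil10^5n/H^3\rceil$. For large $H$ we have $m\le N$. The states are $z_1,\dots,z_m,h,h'$.

- At $z_j$, *stay* has reward zero and returns to $z_j$. *Exit* has reward $-1$ and leads to $h'$.
- State $h'$ leads to $h$ with reward zero.
- State $h$ has reward zero. It leads to $h'$ with probability $1-1/H$, and to each $z_j$ with probability $1/(mH)$.

Clearly $V^*=0$. Let $N_i(j)$ count the occurrences of $z_j$ in buffer $i$ at $h$, and let $N_i=\sum_jN_i(j)$. Define

$$J=\{j:N_B(j)>N_A(j)\},\qquad Z_i=n(1-\gamma^2)+\gamma^2N_i,\qquad\lambda_i=\frac{\gamma}{Z_i}\sum_{j\in J}N_i(j).$$

Since $Z_i\ge N_i$, we have $0\le\lambda_i<1$.

**Step II: The buffers disagree on $J$.** Let $G=\sum_j|N_B(j)-N_A(j)|$. By (13), $\mathbb EG\ge\sqrt{mN}/2$. Resampling one observation changes $G$ by at most two, and changes it at all with probability at most $2/H$. The Efron–Stein inequality gives $\mathrm{Var}(G)\le8N$. Also, $\mathrm{Var}(N_i)\le N$. Since $m\ge10^5$, Chebyshev's inequality shows that with probability at least $0.95$,

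$$G\ge\sqrt{mN}/3,\qquad|N_A-N_B|\le\sqrt{mN}/36,\qquad Z_B\le4N.$$

We have $\sum_{j\in J}(N_B(j)-N_A(j))=(G+N_B-N_A)/2$ and $|Z_A-Z_B|\le|N_A-N_B|$. Therefore

$$\lambda_B-\lambda_A\ge\gamma\,\frac{G-3|N_A-N_B|}{2Z_B}\ge\frac1{36}\sqrt{\frac mN}\ge\frac3H.\tag{14}$$

**Step III: A stable bad solution.** Prescribe that table $A$ selects exit at $z_j$ for $j\in J$, and that every other selection at the $z_j$ is stay. With these selections, (2) is linear and has a unique solution. Let $X$ and $Y$ be the values of exit in tables $A$ and $B$.

For $j\notin J$, both values of stay are zero. For $j\in J$, we have $V^A(z_j)=Y$ and $V^B(z_j)=\gamma Y$, so the values of stay in tables $A$ and $B$ are $\gamma Y$ and $\gamma^2Y$. Solving at $h$ and $h'$ gives

$$X=-1+\gamma^2\lambda_AY,\qquad Y=-1+\gamma^3\lambda_BY.$$

Hence $X,Y\le-1$ and $\gamma^2Y-Y\ge1/H$. By (14),

$$X-\gamma Y=|Y|\Big(\gamma^3\lambda_B-\gamma^2\lambda_A-\frac1H\Big)\ge\frac{3\gamma^2-2}H>\frac{0.4}H.$$

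Every prescribed selection is thus greedy with margin greater than $0.4/H$, and we have a solution of (2). The set $J$ is nonempty by (14), and $Q^A(z_j,\text{stay})\le-\gamma$ on $J$.

Within distance $0.2/H$ of this solution the selections do not change, so the right side of (2) is a $\gamma$-contraction there. By (3), Lemma 2 and induction on $t$, iterates that start within $0.1/H$ remain within $0.1/H+H\eta\le0.2/H$. ∎

## E Proof of Theorem 3

**Step I: The MDP and the buffers.** Set

$$w=\frac\gamma n,\quad\theta=\frac{\gamma w}{2+\gamma},\quad b=(1+\gamma)\theta,\quad\omega=\theta e^{-10\Lambda},\quad m=20n,\quad p_l=\frac{(4/3)^l}{n}.$$

Then $1/(4n)\le\theta\le1/(3n)$. By (6), we may assume $\eta\le\omega/10$. Let $L=O(\ln n)$ be the first index with $p_L\ge1$.

The states are listed below, for $1\le l\le L$ and $1\le j\le m$. A deterministic action is written as (reward, next state).

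| State | Actions |
|---|---|
| $\bot$ | $(0,\bot)$ |
| $e_+$ | one action to $\bot$, with reward $1$ with probability $1/n$ and $0$ otherwise |
| $e_0$ | one action to $\bot$, with reward $-1$ with probability $1/n$ and $0$ otherwise |
| $\mathrm{NOR}(s_1,\dots,s_k)$ | $(0,e_+)$, $(-\theta,s_1),\dots,(-\theta,s_k)$ |
| $o$ | $(-\theta/(2\gamma),\bot)$ |
| $\mathrm{START}$ | $(0,e_+)$, $(\theta/2-\omega,o)$ |
| $\mathrm{ALARM}_l$ | $(0,e_+)$, $(\theta/(2n),e_l)$ |
| $y_{lj}$ | $(0,\bot)$, $(-\theta,\mathrm{ON}_{lj})$ |
| $y'_{lj}$ | $(0,y_{lj})$, $(-\theta/2,e_{l-1})$ |
| $z_{lj}$ | $(0,y'_{lj})$, $(-0.8p_{l-1},e_{l-1})$ |
| $e_l$ | one action with reward $0$ and next state uniform on $z_{l1},\dots,z_{lm}$ |

We call $(0,e_+)$ the *reference action*. The NOR states are specified next.

*The clock.* Let $\mathrm{HOLD}=\mathrm{NOR}(\mathrm{START})$ and $k_0=\mathrm{NOR}(\mathrm{HOLD})$. Put $K=2\lceil150\Lambda\rceil$ and $U=L+L(4m+1)$. For $1\le h\le UK+1$, let

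$$k_h=\mathrm{NOR}(k_{h-1})\ \text{ for odd }h,\qquad k_h=\mathrm{NOR}(k_{h-1},\mathrm{HOLD})\ \text{ for even }h.$$

For $1\le u\le U$, write $\mathsf C_u=k_{uK}$ and $\bar{\mathsf C}_u=k_{uK+1}$.

*The memory.* Leave the first $L$ indices $u$ unused. Then, for $l=1,\dots,L$ in turn, assign four consecutive indices to each of $(l,1),\dots,(l,m)$, followed by one index $u_l$. If $(l,j)$ receives the indices $u,\dots,u+3$, it has its own copy of these states:

$$\begin{aligned}
\mathrm{PROBE}&=\mathrm{NOR}(\bar{\mathsf C}_u,\mathsf C_{u+3}),&
\mathrm{SET}&=\mathrm{NOR}(\bar{\mathsf C}_{u+1},\mathsf C_{u+2},\mathrm{ALARM}_l),\\
M&=\mathrm{NOR}(\bar{\mathsf C}_u,\bar M),&
\bar M&=\mathrm{NOR}(\mathrm{SET},M),\\
\mathrm{KEEP}&=\mathrm{NOR}(\bar{\mathsf C}_{u_l},\bar M),&
\mathrm{ON}_{lj}&=\mathrm{NOR}\big(\mathrm{NOR}(\mathrm{PROBE},\mathrm{KEEP})\big).
\end{aligned}$$

There are $O(n\ln^2(nH))$ states, each with at most four actions. All rewards lie in $[-1,1]$.

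Let $\mathcal B_l$ be the set of $j$ such that $z_{lj}$ occurs in buffer $B$ at $e_l$. We require the following of the buffers.

1. At each of $e_+$ and $e_0$, buffer $A$ has exactly one nonzero reward and buffer $B$ has none.
2. For every $l\ge1$, at least 90% of the samples in buffer $A$ at $e_l$ have index outside $\mathcal B_l$.

The first event has probability $(1-1/n)^{4n-2}\ge1/64$. Since $|\mathcal B_l|\le m/20$, Hoeffding's inequality shows that the second fails with probability at most $Le^{-n/200}$. For large $n$, both hold with probability at least $0.01$. We assume them until the end of Step VI.

**Step II: The NOR states compute NOR.** Table $B$ is exactly zero at $e_+$. Hence every reference action has value exactly zero in table $A$ at all times. From time $2\tau$ on, its value in table $B$ is $w$.

The second part of Lemma 4 and induction on time give the following upper bounds for all $t$. Entries at $e_+$ are at most $1/n$. Entries at START and the alarms are at most $w+\theta/2$. All other entries are at most $w$. In particular, at a NOR state, every action other than the reference has value at most

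$$-\theta+\gamma(w+\theta/2)\le w-\theta/2.$$

So from time $2\tau$, table $B$ selects the reference at every NOR state, and $V^B=0$ there. The same holds at START, whose other action has value at most $\theta/2$.

One tick later, the two entries of table $B$ at $y_{lj}$ are $0$ and $-\theta$. Thus $V^B(y_{lj})=0$ and $V^A(y_{lj})\le0$. By induction on $l$,

$$V^A,V^B\le0\quad\text{at all }y_{lj},\ y'_{lj},\ z_{lj},\ e_l\tag{15}$$

from time $(3L+3)\tau$ on. After one more tick, $V^B=0$ at the alarms as well.

Call a state *high* if $V^A=w$, and *low* if $V^A\le\theta/2$. At a NOR state, an action leading to an input has value $-\theta$ in table $B$. In table $A$ it has value $\gamma w-\theta=b>0$ if that input has been high for a tick, and value at most $-\theta/2$ if it has been low for a tick. This proves the following rules.

- A NOR state always has $V^A\in\{-\theta,w\}$.
- If some input has been high for the last tick, the state is low.
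- If all inputs have been low for the last tick, the state is high.

The rules hold from time $3\tau$ for the clock, and from time $(3L+5)\tau$ for all NOR states.

**Step III: Starting the clock.** The estimates in this step are exact. By (3), both entries at $o$ are within $\eta$ of $-\theta(1-\rho^t)/(2\gamma)$. The mean target of the second action of START is therefore within $\eta$ of $\theta\rho^t/2-\omega$. It is at least $\omega$ for $t\le9\tau$, and at most $-\omega/2$ for $t\ge11\tau$.

By (3) again, the value of this action is at least $\omega(1-\rho^t)-\eta>0$ on $[\tau,9\tau]$. From time $23\tau$ on, it is at most $-\omega/2+2He^{-12\Lambda}+\eta<0$.

So START is low on $[2\tau,9\tau]$ and high from $23\tau$ on. Consequently HOLD is high on $[3\tau,9\tau]$ and low from $24\tau$ on. On $[5\tau,9\tau]$, all even $k_h$ are low and all odd $k_h$ are high. We call these their *initial levels*. Finally, $k_0$ is high from $25\tau$ on.

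**Step IV: Timing the clock.** Let $d_-$ be the largest integer with $\rho^{d_-}\ge\frac12+\xi/b$, and let $d_+$ be the smallest integer with $\rho^{d_+}\le\frac12-\xi/b$. We claim that $k_h$ has its initial level on $[5\tau,\,9\tau+hd_-]$, and the opposite level from $25\tau+hd_+$ on.

Step III proves this for $h=0$. Suppose it holds for $h-1$, and denote the two times by $a$ and $a'$. Let $q_t$ be the value in table $A$ of the action from $k_h$ to $k_{h-1}$, with its sign reversed if $h$ is even. The corresponding mean target is $-b$ on $[5\tau,a]$, lies in $[-b,b]$ afterwards, and is $b$ from $a'$ on. Apply (3) starting one tick before $\min(t,a)$, and then starting one tick before $a'$. As in Lemma 4, we obtain the exact bounds

$$q_t\le b\big(1-2\rho^{\max(t-a,0)}\big)+\xi\quad(t\ge6\tau),\qquad q_t\ge b\big(1-2\rho^{t-a'}\big)-\xi\quad(t\ge a').$$

Thus $q_t<0$ up to time $a+d_-$, and $q_t>0$ from $a'+d_+$ on. The reference has value exactly zero in table $A$, and any action leading to HOLD has negative value from $25\tau$ on. The claim follows.

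We have $1/\alpha\le d_-\le d_+\le2/\alpha$ and $d_+-d_-\le2+C\xi/(b\alpha)$. Since $UK=O(n\ln^2(nH))$, condition (6) and large $n$ give $(UK+1)(d_+-d_-)\le\tau$. Put $t_u=uKd_-$. Then:

- $t_{u+1}-t_u\ge100\tau$.
- $\mathsf C_u$ is low and $\bar{\mathsf C}_u$ is high on $[5\tau,t_u]$.
- Both have the opposite levels from $t_u+30\tau$ on.

Because the first $L$ indices are unused, the rules of Step II are in force many ticks before any index used by the memory.

**Step V: Memorizing buffer $B$ and enlarging the disagreement.** Put $u_0=L$. We prove by induction on $l$ that

$$V^A(e_l)=0,\qquad V^B(e_l)\le-p_l\qquad\text{from time }t_{u_l}+40\tau\text{ on}.\tag{16}$$

For $l=0$ this follows from the first requirement on the buffers. Assume (16) for $l-1$, write $p=p_{l-1}$, and drop the subscript $l$ on $y,y',z$ and ON.

*Response to ON.* If $\mathrm{ON}_j$ has been low for three ticks, both tables select the first action at $y_j$, $y'_j$ and $z_j$. Then

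$$V^A(z_j)=V^B(z_j)=0.\tag{17}$$

If instead it has been high for three ticks, then $V^A(y_j)=-\theta$. At $y'_j$, table $A$ compares $-\gamma\theta$ with $-\theta/2$ and selects the second action. This gives $V^A(y'_j)\le-0.9p$. At $z_j$, table $A$ compares a value of at most $-0.81p$ with $-0.8p$, and again selects the second action. Hence

$$V^A(z_j)\le-1.7p,\qquad V^B(z_j)\le\max_aQ^A(z_j,a)=-0.8p.\tag{18}$$

*Testing membership.* Until $t_{u_l}$, all KEEP states of this stage are low. Let $u,\dots,u+3$ be the indices of $(l,j)$. Its PROBE is high on $[t_u+31\tau,t_{u+3}]$ and low outside $[t_u,t_{u+3}+31\tau]$. Thus on $[t_u+36\tau,t_{u+3}]$, relation (18) holds for $j$ and (17) holds for every other index.

Recall that $V^A(e_l)=Q^B(e_l)$. If $j\notin\mathcal B_l$, this value is zero, and the second action of $\mathrm{ALARM}_l$ has value $\theta/(2n)\ge1/(8n^2)$ in table $A$. That action is selected, so the alarm is low by (15). If $j\in\mathcal B_l$, the same action has value at most

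$$\frac\theta{2n}-\frac{0.8\gamma^2p}{n}\le-\frac{0.4}{n^2},$$

so the reference is selected and the alarm is high. These conclusions hold on $[t_u+40\tau,t_{u+3}]$. All margins in this step exceed $2\xi$.

*Storing the answer.* Suppose $j\in\mathcal B_l$. Then SET is kept low first by $\bar{\mathsf C}_{u+1}$, next by the alarm, and finally by $\mathsf C_{u+2}$, on overlapping intervals. Before $t_u$, the high state $\bar{\mathsf C}_u$ makes $M$ low, and hence $\bar M$ high, for more than a tick. By the NOR rules and induction on time, these two levels persist.

Suppose $j\notin\mathcal B_l$. Then SET is high on $[t_{u+1}+31\tau,t_{u+2}]$, which makes $\bar M$ low. Since $\bar{\mathsf C}_u$ is by then permanently low, $M$ becomes high. These levels hold together for more than a tick, so they also persist.

*Using the stored set.* From $t_{u_l}+33\tau$ on, $\mathrm{ON}_j$ is low for $j\in\mathcal B_l$ and high for all other $j$. After three more ticks, every sample in buffer $B$ at $e_l$ satisfies (17), and at least 90% of the samples in buffer $A$ satisfy (18). One tick later,

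$$Q^B(e_l)=0,\qquad Q^A(e_l)\le-0.9\cdot0.9\cdot1.7\,p\le-\tfrac43p.$$

This proves (16).

**Step VI: The final error.** By (16), $e_L$ is a source of strength one with $V^A(e_L)=0$, from time $Cn\ln^2(nH)/\alpha$ on. Moreover $V^*(e_L)\ge0$, because taking the first action at $z$, $y'$ and $y$ reaches $\bot$ with no reward.

Attach the states of Lemma 5 with $p=1$. Both tables then assign at most $-H/20$ to $x_0$, whereas $Q^*(x_0)\ge0$. Give $s_0$ a second action, with reward $-1/40$, leading to an absorbing state with the same reward. Its true value is $-H/40$, and its entries never fall below $-H/40$ when started at zero. Both tables therefore select it, although it is suboptimal by at least $H/40$. This holds from time $C(n+H)\ln^2(nH)/\alpha$ on.

Finally, take 300 disjoint copies of the MDP. Their buffers are independent, so the requirements of Step I hold in at least one copy with probability at least $1-0.99^{300}>0.95$. The event (3) holds for the whole MDP with probability at least $0.99$. This completes the proof. ∎
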